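# Gradient Descent Selects Deep Neural Collapse in the Wide Extended Unconstrained Features Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The extended unconstrained features model (UFM) places several ReLU layers on top of free features. It is the standard setting for studying how neural collapse (NC) extends across depth. With enough classes and layers, the collapsed configuration is not a global minimizer of this model, because low-rank solutions do better. Nevertheless, in experiments wide networks often converge to it. In this paper we explain this observation for any depth and any number of classes. First, we prove that deep collapse is locally optimal, in a neighborhood whose size does not depend on the width. Then we analyze gradient descent with weight decay, Gaussian initialization, small decreasing steps and arbitrarily small vanishing perturbations. With probability tending to one as the width grows, a run whose objective falls below an explicit threshold converges to exact orthogonal collapse in every ReLU layer, and hence to none of the better low-rank solutions. For a range of label-independent initializations we prove this convergence with no condition on the run. Finally, we show that late in training the within-class variability decreases from each layer to the next.

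## 1. Introduction

Deep classifiers that are trained beyond zero error develop a simple geometry, which Papyan et al. (2020) named neural collapse (NC). The last-layer features of each class concentrate at their mean. The centered class means form a simplex equiangular tight frame (ETF), and the classifier aligns with them.

Most theory of NC uses the unconstrained features model (UFM), in which the features are free variables. To capture behavior across depth, Tirer & Bruna (2022) added a layer of weights and a ReLU. They studied the global minimizers of this extended model and proposed its gradient descent dynamics as a subject for future work.

It has since become clear that the dynamics cannot be avoided. Súkeník et al. (2024) proved that deep collapse is not globally optimal once there are enough layers and classes. They also observed that training still tends to find it when the width is large and the weight decay is small. So deep collapse must be explained as a bias of the optimization. To our knowledge, no such bias has been proved for the nonlinear model.

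We prove it here. The mechanism is symmetry. A low-rank solution must treat some pairs of classes differently from others. A wide random network cannot make such a choice within a time that is independent of its width. We show that this much time suffices to reach a neighborhood of deep collapse that the iterates never leave.

The contributions are the following.

- We show that deep collapse is locally optimal in the ReLU model, for every depth and number of classes, uniformly in the width (Theorem 3.1).
- We show that wide, slightly perturbed gradient descent converges to exact deep collapse whenever its objective falls below an explicit threshold (Theorem 4.1).
- We remove the condition on the objective for a range of Gaussian initializations (Theorem 4.2).
- We show that within-class variability decreases along the depth during training (Theorem 5.1).

## 2. Background and Related Work

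Consider $K\ge2$ classes with $n\ge1$ samples each, and let $N=Kn$. We write $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Define
$$Y=n^{-1/2}I_K\otimes\mathbf 1_n^\top,\qquad \Pi=Y^\top Y,\qquad \Pi_0=\tfrac1N\mathbf 1_N\mathbf 1_N^\top .$$
Right multiplication by $\Pi$ replaces each feature by its class mean.

Fix $L\ge2$ and a width $d$. The variables are $\theta=(W_0,\dots,W_L)$. Here $W_0=H_1\in\mathbb R^{d\times N}$ holds the free features, $W_1,\dots,W_{L-1}\in\mathbb R^{d\times d}$, and $W_L\in\mathbb R^{K\times d}$. With $\sigma$ the ReLU, let
$$Z_{l+1}=W_lH_l\ \ (1\le l\le L),\qquad H_l=\sigma(Z_l)\ \ (2\le l\le L),\qquad G_l=H_l^\top H_l .$$
We also set $H_0=I_N$, $Z_1=H_1$, $|\theta|^2=\sum_l|W_l|^2$ and $\|\theta\|=\max_l\|W_l\|$. The objective is
$$F(\theta)=\ell(\theta)+\frac\lambda2|\theta|^2,\qquad \ell(\theta)=\frac1{2K}|Z_{L+1}-Y|^2. \tag{1}$$
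This is the usual extended UFM with the features divided by $\sqrt n$. The case $L=2$ is the model of Tirer & Bruna (2022). Unequal regularization parameters reduce to (1) by rescaling the layers, which also rescales their step sizes.

Throughout, we assume $0<K\lambda<2^{-2L/(L+1)}$. Then there is a unique $s>0$ with
$$s^{L-1}(1-s^{L+1})=K\lambda,\qquad s^{L+1}>\tfrac12. \tag{2}$$

**Definition 2.1 (Deep collapse).** A point $\theta$ is a *deep collapse* if:

1. $H_1=H_1\Pi$, so that every layer has zero within-class variability;
2. $G_l=s^{2l}\Pi$ for $2\le l\le L$, so that the class means of every ReLU layer form an orthogonal frame;
3. $W_L=s^{1-L}YH_L^\top$, $\ W_l=s^{-2l}H_{l+1}H_l^\top$ for $2\le l<L$, and $|W_1|^2=|H_1|^2=Ks^2$.

Its objective value is
$$F_{\rm NC}=\tfrac12(1-s^{L+1})^2+\tfrac12(L+1)K\lambda s^2\le\tfrac12(L+1)K\lambda .$$

**Minimizers.** The UFM goes back to Mixon et al. (2020). Collapse is globally optimal in the plain model (Zhu et al., 2021; Tirer & Bruna, 2022) and with linear layers (Dang et al., 2023). With ReLU layers it is globally optimal for $K=2$ (Súkeník et al., 2023). Tirer & Bruna (2022) treat $L=2$ under an assumption on nuclear norms. In contrast, Súkeník et al. (2024) prove that it is not optimal when $K\ge6,\ L\ge4$ or $K\ge10,\ L=3$.

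Garrod & Keating (2024) ask why it persists. For linear layers and cross-entropy, they show that the Hessian at collapse is positive semidefinite and give a heuristic dimension count.

**Dynamics.** The closest work is by Garrod et al. (2026), on the deep *linear* model with unregularized cross-entropy. They prove local optimality of collapse, analyze a spectral initialization, and show that large width points the early dynamics toward collapse. Jacot et al. (2025) obtain approximate last-layer NC for wide networks that end in linear layers. Min et al. (2025) treat shallow ReLU networks on orthogonally separable data. Depthwise decrease of variability was measured by Tirer & Bruna (2022) and He & Su (2023), and analyzed for linear networks by Wang et al. (2023). None of these works proves convergence to deep collapse through several ReLU layers.

**Tools.** Our scaling is the feature-learning scaling of Yang & Hu (2021). Hajjar & Chizat (2022) study the preservation of symmetries by infinitely wide two-layer networks. We adapt the nonsmooth chain rule (Davis et al., 2020; Bolte & Pauwels, 2021), the Łojasiewicz method (Kurdyka, 1998; Attouch & Bolte, 2009), and the avoidance of unstable points by noise (Pemantle, 1990). We need versions that are uniform in the width, and we prove them. For this we use Carathéodory's theorem to reduce the width, as Jacot et al. (2022) did for minimizers.

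## 3. Local Optimality of Deep Collapse

At a deep collapse many pre-activations lie exactly at the kink of the ReLU, so a Hessian computation cannot decide local optimality. The following theorem decides it.

**Theorem 3.1.** *There is $\varepsilon_*>0$, depending only on $K,n,L,\lambda$, such that the following holds at every width. Suppose that*
$$|G_l-s^{2l}\Pi|\le\varepsilon_*\ \ (2\le l\le L),\qquad |Z_l-H_l|\le\varepsilon_*\ \ (3\le l\le L),$$
$$\operatorname{dist}\big(H_2^\top Z_2,\ \operatorname{span}\{\Pi,\Pi_0\}\big)\le\varepsilon_* .$$
*Then $F(\theta)\ge F_{\rm NC}$, with equality only if $\theta$ is a deep collapse.*

*Proof.* See Appendix A. Loss of orthogonality has a second-order cost, while the gain from negative pre-activations is of third order. ∎

The last condition allows $Z_2$ to have a large negative part, provided that it treats all classes alike. Thus $H_1$ need not be an orthogonal frame. This agrees with the different structures that Tirer & Bruna (2022) observed at their two levels of features.

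## 4. Convergence to Deep Collapse

### 4.1 The Training Procedure

**Initialization.** Fix $\alpha>0$ and $\gamma\in[0,1]$. The entries of $W_1,\dots,W_L$ are independent $\mathcal N(0,\alpha^2/d)$ variables. Independently,
$$H_1=\frac{\alpha}{\sqrt n}\Big(\sqrt{1-\gamma}\;g\mathbf 1_N^\top+\sqrt\gamma\;X\Big),$$
where $g\in\mathbb R^d$ and $X\in\mathbb R^{d\times N}$ have independent $\mathcal N(0,1/d)$ entries. The initialization contains no information on the labels. For $\gamma=1$ all its entries are independent.

**Gradients.** With $\sigma'(0)=0$, backpropagation computes
$$D_{L+1}=\frac{Y-Z_{L+1}}K,\qquad U_l=W_l^\top D_{l+1},\qquad D_l=\sigma'(Z_l)\odot U_l\ \ (2\le l\le L),\qquad D_1=U_1 .$$
The negative gradient of $\ell$ is $p(\theta)=(D_{l+1}H_l^\top)_{l=0}^L$.

**Updates.** Epoch $j=0,1,\dots$ starts at step $t_j$ and consists of $m_j$ steps of size $\eta_t=1/m_j$:
$$\theta_{t+1}=(1-\eta_t\lambda)\theta_t+\eta_t\,p(\theta_t)+\tau_{t+1}\Xi_{t+1}. \tag{3}$$
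The $\Xi_t$ are independent copies of $\Xi_0:=\theta_0$. The amplitude $\tau_t$ is the sum of two terms.

- A *jitter*, which is any number in $(0,m_j^{-2}]$ for $t_j<t\le t_{j+1}$. It can be arbitrarily small and only keeps the pre-activations off the kink.
- A *kick* $\tau q^j$ at $t=t_j$ for $j\ge1$, where $q=e^{-\lambda/2}$.

A statement holds *for every sufficiently fine schedule* if it holds whenever $\tau\le\tau^*$ and $m_j\ge m_j^*$ for all $j$. Here $\tau^*>0$ and $m_j^*$ depend only on $K,n,L,\lambda,\alpha$. The schedule never depends on the width.

**The tracked objective.** Write $\theta_t=R_t+\Delta_t$, where $R_0=\theta_0$ and $R_{t+1}=(1-\eta_t\lambda)R_t+\tau_{t+1}\Xi_{t+1}$. Thus $R_t$ is the decaying random part and $\Delta_t$ is the learned part. At a fixed time $|R_t|^2$ is of order $d$, so we leave it out of the penalty and track
$$E_t=\ell(\theta_t)+\frac\lambda2|\Delta_t|^2 .$$

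### 4.2 The General Case

Let $F_*=1/16$ if $n=1$, and otherwise let
$$F_*=\min\Big\{\frac1{16},\ \frac{(L+1)\lambda}2\Big(\frac{N-K}4\Big)^{1/(L+1)}\Big\}.$$

**Theorem 4.1.** *Let $K,L\ge2$, $n\ge1$, $\alpha>0$, $\gamma\in[0,1]$ and $F_0<F_*$. For every sufficiently fine schedule with $\tau>0$, there is $j_0$ such that for each fixed $j\ge j_0$,*
$$\lim_{d\to\infty}\ \mathbb P\big(E_{t_j}\le F_0\ \text{ and }\ \theta_t\text{ does not converge to a deep collapse as }t\to\infty\big)=0 .$$

*Proof.* See Appendix D, which uses Appendices B and C. At infinite width the run approaches a stationary point whose Gram matrices are invariant under relabeling of the samples and classes. Below $F_*$, such a point is either a deep collapse or has neurons that are shared, unstably, between classes. The kicks exclude the second case. Theorem 3.1 then traps the finite network. ∎

For small $\lambda$ and $n\ge2$,
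$$\frac{F_*}{F_{\rm NC}}\ \ge\ \Big(\frac{n-1}{4K^L}\Big)^{1/(L+1)} .$$
With many samples, it is therefore enough to come within a large factor of the collapsed value. The run then ends exactly at $F_{\rm NC}$, although lower values may exist.

The time limit is taken at finite width, so the collapse is exact. The result is also outside the kernel regime, since $R_t\to0$ and the limiting weights are entirely learned.

### 4.3 Convergence Without a Condition on the Objective

**Theorem 4.2.** *Let $K,L\ge2$, $\alpha\ge\alpha_0(K,L)$ and $\lambda\le\lambda_0(K,L,\alpha)$. For every $n\ge1$ and every sufficiently fine schedule with $\tau>0$, there is $\gamma_0>0$ such that for all $\gamma\in[0,\gamma_0]$,*
$$\lim_{d\to\infty}\ \mathbb P\big(\theta_t\text{ converges to a deep collapse as }t\to\infty\big)=1 .$$
*For $n=1$ one can take $\gamma_0=1$.*

*Proof.* See Appendix E. The labels are fitted during the first epoch, and the fit is retained while the random part decays. ∎

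For $K\ge6,\ L\ge4$, and for $K\ge10,\ L=3$, the limit is not a global minimizer (Súkeník et al., 2024). In these cases Theorem 4.2 establishes a bias of the optimization: a wide network reaches deep collapse with probability close to one, and a global minimizer with probability close to zero.

**Remark on the scope.** For $n\ge2$, the number $\gamma_0$ depends on the schedule, so Theorem 4.2 concerns strongly correlated initial features. For $n\ge2$ and fully independent features, we prove Theorem 4.1 but not that its threshold is reached. The proofs give no practical bounds on the width or on the step sizes.

## 5. The Behavior Across Depth

We now describe the iterates before the limit is reached. Within-class variability is measured by the ratio of the traces of the within-class and between-class covariances:
$$NC_1(H)=\frac{|H(I-\Pi)|^2}{|H(\Pi-\Pi_0)|^2}.$$
Let $P_K=I_K-\frac1K\mathbf 1_K\mathbf 1_K^\top$. The columns of $\overline H_l=H_lY^\top P_K$ are the centered class means, up to a common factor.

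**Theorem 5.1.** *In the setting of Theorem 4.1, allow also $\tau=0$, and fix $j\ge j_0$ and $\varepsilon>0$. There is $J_0$ such that, for every fixed $J$, the following holds with probability tending to one as $d\to\infty$. If $E_{t_j}\le F_0$, then in all but at most $J_0$ of the first $J$ epochs every iterate satisfies*
$$NC_1(H_1)\le\varepsilon,\qquad NC_1(H_{l+1})\le\varepsilon\,NC_1(H_l)+o(1)\quad(1\le l<L),$$
$$\frac{\overline H_l^\top\overline H_l}{|\overline H_l|^2}=\frac{P_K}{K-1}+o(1)\quad(1\le l\le L),\qquad \bigg|\frac{P_KW_L}{|P_KW_L|}-\frac{\overline H_L^\top}{|\overline H_L|}\bigg|\le\varepsilon .$$
*Here $o(1)$ refers to $d\to\infty$.*

*Proof.* See Appendix F. By symmetry the within-class deviations are orthogonal to the class means, and the learned weights act almost only on the means. ∎

Thus the classical ETF form of NC appears in all layers without kicks, and the variability drops from each layer to the next. On a finite horizon the step size can be constant. The kicks are used only to make the uncentered class means orthogonal.

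## 6. Conclusion

We have shown that deep collapse does not need to be globally optimal in order to be the outcome of training. Large width preserves the symmetry between the classes. Among symmetric stationary points with a low objective value, only deep collapse survives small perturbations, and it is also stable in the directions that break the symmetry.

The main remaining question is whether independent initial features always lead below the threshold $F_*$ when $n$ is large and $\lambda$ is small. It would also be useful to quantify the required width, and to treat imbalanced classes and fixed data, where the symmetry is at best approximate.

---

In the appendices, $C$ and $c$ denote positive constants that do not depend on $d$ and may change from line to line.

## A. Proof of Theorem 3.1

**The case $n=1$.** Suppose that the hypotheses hold with a small $\varepsilon$. Write $G_l=s^{2l}(I+X_l)$ and $Z_l=H_l-Q_l$ for $2\le l\le L$. The off-diagonal entries of $X_l$ are nonnegative. The matrix $H_l^\top Q_l$ is entrywise nonnegative and has zero diagonal.

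Minimizing over $W_L$ gives
$$\ell+\tfrac\lambda2|W_L|^2\ge\tfrac\lambda2\operatorname{tr}(G_L+K\lambda I)^{-1}.$$

For $2\le l<L$, the off-diagonal entries of $G_l^{-1}$ are at most $C|X_l|^2$, and $|H_{l+1}^\top Q_{l+1}|\le C\varepsilon$. Hence
$$|W_l|^2\ge\operatorname{tr}(Z_{l+1}^\top Z_{l+1}G_l^{-1})\ge\operatorname{tr}(G_{l+1}G_l^{-1})+c|Q_{l+1}|^2-C\varepsilon|X_l|^2 .$$

For the first two factors, the variational form of the nuclear norm gives
$$\tfrac12(|H_1|^2+|W_1|^2)\ge\|Z_2\|_*\ge\langle Z_2,H_2G_2^{-1/2}\rangle=\operatorname{tr}G_2^{1/2}-\langle H_2^\top Q_2,G_2^{-1/2}\rangle .$$
Let $\mu\ge0$ be the smallest off-diagonal entry of $H_2^\top Q_2$. By hypothesis $H_2^\top Q_2=\mu(\mathbf 1\mathbf 1^\top-I)+T$, where $T$ has zero diagonal and entries in $[0,C\varepsilon]$. As before, $\langle T,G_2^{-1/2}\rangle\le C\varepsilon|X_2|^2$.

Let $X_2^{\rm off}$ be the off-diagonal part of $X_2$. The off-diagonal part of $X_2^k$ has norm at most $k|X_2|^{k-1}|X_2^{\rm off}|$. By the binomial series, the sum of the off-diagonal entries of $(I+X_2)^{-1/2}$ is at most $-(\frac12-C\varepsilon)\mathbf 1^\top X_2^{\rm off}\mathbf 1\le0$. So the term with $\mu$ has the favorable sign.

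Altogether, $\frac2\lambda F\ge\Psi+c\sum_{l\ge3}|Q_l|^2-C\varepsilon\sum_l|X_l|^2$, where
$$\Psi=2\operatorname{tr}G_2^{1/2}+\sum_{l=2}^{L-1}\operatorname{tr}(G_{l+1}G_l^{-1})+\operatorname{tr}(G_L+K\lambda I)^{-1}.$$
Consider the scalar version of $\Psi$ with $G_l=e^{x_l}$:
$$2e^{x_2/2}+\sum_{l=2}^{L-1} e^{x_{l+1}-x_l}+(e^{x_L}+K\lambda)^{-1}.$$
By (2), it is stationary at $e^{x_l}=s^{2l}$. Its Hessian there is positive definite: the exponential terms give a positive definite form, and the last term is convex because $s^{2L}>K\lambda$.

The second-order expansion of the matrix function $\Psi$ in the $X_l$ is the scalar one with each product $X_lX_k$ replaced by $\langle X_l,X_k\rangle$. Thus $\Psi\ge\frac2\lambda F_{\rm NC}+c\sum_l|X_l|^2$, and $F\ge F_{\rm NC}$ for small $\varepsilon$.

Equality forces all $X_l=0$, and $Q_l=0$ for $l\ge3$. It also forces equality in each bound on the weights, which gives Definition 2.1. Moreover, equality in the nuclear norm bound implies $W_1^\top W_1=H_1H_1^\top$.

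**General $n$.** Select one column of $\sqrt n\,H_1$ from each class and keep the weights. The result satisfies the hypotheses for $n=1$ with $C\varepsilon$ in place of $\varepsilon$. The value $F(\theta)$ is the average of the objective values of all selections, so $F\ge F_{\rm NC}$.

In the case of equality, the sum of $hh^\top$ over the selected columns equals $W_1^\top W_1$ for every selection. Hence two features of the same class are equal or opposite. Opposite features would give orthogonal columns of $H_2$, contrary to the hypothesis on $G_2$. So $H_1=H_1\Pi$. ∎

## B. Estimates That Are Uniform in the Width

### B.1 Symmetry

Let $\mathcal A=\operatorname{span}\{I_N,\Pi,\Pi_0\}$. These are exactly the matrices that are invariant under all permutations of the samples that map classes to classes. Put $c_1=4\alpha\sqrt K$. Standard Gaussian bounds give $\mathbb P(\|\Xi_t\|>c_1y)\le Ce^{-cdy^2}$ for $y\ge1$.

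For a matrix with $d$ rows, let $\operatorname{tail}_B$ be its Frobenius distance to the matrices with entries in $[-B/\sqrt d,B/\sqrt d]$. Let $\operatorname{near}_\kappa$ be the number of its entries in $[-2\kappa/\sqrt d,2\kappa/\sqrt d]$, divided by $d$.

Suppose that $S$ has entries in $[0,1]$ and agrees with $\sigma'(Z')$ wherever $Z'$ has magnitude at least $\kappa/\sqrt d$. Counting the entries at which $S\ne\sigma'(Z)$ gives
$$|(S-\sigma'(Z))\odot U|\le\operatorname{tail}_B(U)+B\big(\operatorname{near}_\kappa(Z)+|Z-Z'|^2/\kappa^2\big)^{1/2}. \tag{4}$$

**Lemma B.1.** *Fix the schedule, a finite number of steps and $\varepsilon>0$. There are $B,\kappa>0$ such that, with probability tending to one, the following hold within these steps.*

*(a) If $X$ and $X'$ are among $Z_l,H_l,D_l,U_l$, for the same layer and any two steps, then $\operatorname{dist}(X^\top X',\mathcal A)\le\varepsilon$.*

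*(b) For $l\le L$ these matrices have $\operatorname{tail}_B\le\varepsilon$. The same holds for their products with a noise matrix of an adjacent layer.*

*(c) $\operatorname{near}_\kappa(Z_l)\le\varepsilon$ for $2\le l\le L$.*

*Proof.* Let $\Omega$ be the event that $\|\Xi_t\|\le c_1$ in all these steps. It is a convex set in the underlying $\mathcal N(0,1/d)$ variables. On $\Omega$, the matrices $Z_l,H_l,D_l,U_l$ and $\Delta$ have bounded Frobenius norms.

(c) Given $H_l$ and the past, the fresh noise in $W_l$ makes the entries of each column of $Z_{l+1}$ independent Gaussians. Their variance is at least $c/d$ if the corresponding column of $H_l$ has norm at least $c$. This yields (c) for $Z_{l+1}$.

At least half of the conditional means are $O(d^{-1/2})$, so the columns of $H_{l+1}$ also have norms bounded below, with probability tending to one. The fresh noise in $H_1$ starts this induction over the layers.

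(a), (b) Call a matrix *regular* if it is bounded on $\Omega$ and can be approximated to any accuracy, with probability tending to one, by a bounded Lipschitz function on $\Omega$ that is equivariant under permutations of the neurons. All norms here are Frobenius norms, and the bounds and Lipschitz constants must not depend on $d$. Regularity is preserved by sums, by products, by $\sigma$, and by multiplication with a noise matrix or its transpose.

Conditionally on $\Omega$, a scalar Lipschitz function is sub-Gaussian about its mean, with variance proxy $O(1/d)$. Consider an approximant with $d$ rows and at most $N$ columns. The entries of a column have equal means by equivariance, and these means are $O(d^{-1/2})$ by boundedness. So the entries have fourth moments $O(d^{-2})$, and $\mathbb E\operatorname{tail}_B^2=O(B^{-2})$. Since $\operatorname{tail}_B$ is Lipschitz, it concentrates. Thus (b) holds for every regular matrix of this shape.

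Suppose that $Z_l$ and $U_l$ are regular. In $\sigma'(Z_l)\odot U_l$, clip $U_l$ at $\pm B/\sqrt d$ and replace $\sigma'$ by a linear ramp of width $\kappa/\sqrt d$. The resulting map is $(1+B/\kappa)$-Lipschitz. By (4), (b) and (c), its error is small if we choose $B$ large and then $\kappa$ small. So $D_l$ is regular. By induction, all the matrices in the lemma are regular.

It follows that $X^\top X'$ concentrates at its conditional mean. Permute the samples in a way that maps classes to classes, and permute the rows of $W_L$ accordingly. This preserves $\Omega$ and the law of the noise, and it commutes with (3). Hence the mean lies in $\mathcal A$. ∎

### B.2 Descent

A single step need not decrease the objective, because the gates can oscillate. We therefore average over short windows. Parametrize an epoch by $x\in[0,1]$, where $x=1$ is taken just before the next kick.

On a window, let $\bar D_l$ be the average of $D_l$ for $2\le l\le L$. Evaluate all other quantities at the left end of the window, and set
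$$\bar D_{L+1}=D_{L+1},\qquad \bar D_1=W_1^\top\bar D_2,\qquad \bar p=(\bar D_{l+1}H_l^\top)_{l=0}^L,\qquad \bar v=\bar p-\lambda\Delta .$$

**Lemma B.2.** *For all $\rho,\varepsilon>0$ there is $m^*$ with the following property at every width. Suppose that an epoch has $m\ge m^*$ steps, that $|\Delta|,\|R\|\le\rho$ during it, and that its jitter matrices obey $\|\Xi_t\|\le c_1\sqrt m$. Then it can be split into windows of equal length $h\le\varepsilon$ such that, for all $x<x'$,*
$$\Big|\Delta(x')-\Delta(x)-\int_x^{x'}\bar v\Big|\le\varepsilon,\qquad \Big|E(x')-E(x)+\int_x^{x'}\big(|\bar v|^2-\lambda\langle\bar p,R\rangle\big)\Big|\le\varepsilon. \tag{5}$$
*If the bounds hold only up to some step, then (5) holds up to that step.*

*Proof.* In the last case, freeze the path after that step. Let $Z(x)$ collect all pre-activations. Then $|Z(x)-Z(x')|\le C|x-x'|+Cm^{-1/2}$. Fix a large integer $P$. We take $m$ so large that $m^{-1/2}$ is below the square of every length used below.

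*Choice of a scale.* We use the usual pigeonhole argument of quantitative differentiation. For $k\le P^4$, split $[0,1]$ into $P^{2k}$ equal blocks, and let $V_k$ be the step function of the difference quotients of $Z$ on them. The $V_k$ form a bounded martingale. So $\|V_{k+1}-V_k\|_{L^2}\le C/P^2$ for some $k<P^4$.

Split each block $I$ of this level into $P$ windows of length $h$. On $I$, the path deviates from its chord by at most
$$\epsilon_I=\int_I|V_{k+1}-V_k|+Ch/P .$$
The average of $\epsilon_I$ over the blocks is $O(h/P)$.

*The chain rule for $\sigma$.* Let $\partial$ denote the increment over the window that contains $x$. Take an entry $z$ of $Z$, with chord $\hat z$ of slope $a$. Let $\xi$ be the sum of $|z-\hat z|$ at $x$ and at the two ends of the window.

The error $|\partial\sigma(z)-\sigma'(z(x))\partial z|$ is at most $h|a|+\xi$. It vanishes unless $|\hat z(x)|\le h|a|+\xi$. So it is at most
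$$2\xi+2h|a|\,\mathbf 1\{|\hat z(x)|\le2h|a|\}.$$
For $a\ne0$, the indicator is nonzero on at most a fraction $4/P$ of the block. Summing squares over the entries and averaging, we get
$$\int_0^1|\partial\sigma(Z)-\sigma'(Z(x))\odot\partial Z|\,dx\le Ch/\sqrt P. \tag{6}$$

*The chain rule for $\ell$.* On each window,
$$\langle\bar D_{l+1},\partial Z_{l+1}\rangle=\langle\bar D_{l+1}H_l^\top,\partial W_l\rangle+\langle W_l^\top\bar D_{l+1},\partial H_l\rangle+O(h^2).$$
By (6), replacing the last inner product with $\langle\bar D_l,\partial Z_l\rangle$ costs $O(P^{-1/2})$ in total over all windows. Telescoping over the layers gives $\partial\ell=-\langle\bar p,\partial\theta\rangle$, up to errors of this total size.

Finally, $\partial\Delta=h\bar v+O(h^2)$, and $\partial R=-\lambda hR+O(h^2)$ in operator norm. The operator norm suffices because the blocks of $\bar p$ have rank at most $N$. Summing over windows gives (5) for large $P$. Incomplete windows contribute $O(h)$. ∎

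Let $q_1=\sqrt q=e^{-\lambda/4}$. Let $\mathcal G$ be the event that, for all $j\ge0$,
$$\|\Xi_{t_j}\|\le c_1q_1^{-j}\qquad\text{and}\qquad \|\Xi_t\|\le c_1\sqrt{m_j}\quad(t_j<t\le t_{j+1}).$$
We require $m_j\ge4^j$, so that $\mathbb P(\mathcal G)\to1$. For a sufficiently fine schedule, on $\mathcal G$ we have $\|R\|\le2c_1q_1^j$ throughout epoch $j$.

**Lemma B.3.** *For every sufficiently fine schedule, on $\mathcal G$ we have $E_{t'}\le2E_t+C_0\lambda$ for all $t'\ge t$. The constant $C_0$ depends only on $K,n,L,\alpha$. In particular, $|\Delta_t|$ is bounded uniformly in $t$ and $d$.*

*Proof.* Argue up to the first time at which $|\Delta|$ exceeds a large $\rho$. Use Lemma B.2 in epoch $j$ with tolerance at most $\lambda2^{-j}$. Choose $\tau^*$ so that all kicks together change $E$ by at most $\lambda$.

By the rank bound, $|\langle\bar p,R\rangle|\le Cq_1^j|\bar p|\le Cq_1^j(|\bar v|+\sqrt{2\lambda E})$. Therefore
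$$-|\bar v|^2+\lambda\langle\bar p,R\rangle\le-\tfrac12|\bar v|^2+C\lambda q_1^j\big(\lambda+\sqrt{\lambda E}\big), \tag{7}$$
where $C$ is independent of $\lambda$ and $\rho$. We have $\sum_j\lambda q_1^j\le5$. So the supremum $\hat E$ of $E$ after step $t$ satisfies $\hat E\le E_t+C\lambda+C(\lambda\hat E)^{1/2}$, which gives the claim up to the stopping time.

Since $E_0$ is bounded on $\mathcal G$ and $\lambda|\Delta|^2\le2E$, a large enough $\rho$ is never reached. ∎

### B.3 Finite Length

A *state* is a point $\theta$ together with arbitrary matrices $D_2,\dots,D_L\in\mathbb R^{d\times N}$. Define $D_{L+1}$, $U_l$ and $D_1$ as in Section 4.1. The *residual* of the state is $v=(D_{l+1}H_l^\top-\lambda W_l)_{l=0}^L$. Its *defect* is
$$\sum\big(\sigma(z)|\delta-u|+\sigma(-z)|\delta|\big),$$
summed over corresponding entries $z,\delta,u$ of $Z_l,D_l,U_l$ for $2\le l\le L$. Zero defect means that backpropagation holds at all entries where $z\ne0$.

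**Lemma B.4.**

*(a) There is $d_0=d_0(N)$ such that every state can be replaced by a state of width $d_0$ with the same $Z_{L+1}$, $|W_l|$, $|v|$ and defect. The replacement also preserves the Gram matrix of $[Z_l,H_l,D_l,U_l]$ for each $l$, with $W_L^\top$ appended when $l=L$.*

*(b) For each $\rho$ there are a finite set $\mathcal V\ni F_{\rm NC}$, a constant $C$ and $\vartheta\in[\frac12,1)$ with the following property. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that all states, of any width, with $|\theta|,|D_l|\le\rho$ and defect at most $\varepsilon'$ satisfy*
$$\operatorname{dist}(F(\theta),\mathcal V)^\vartheta\le C|v|+\varepsilon .$$

*Proof.* (a) In each layer, the Gram matrix and the defect are sums over the neurons. Multiplying the row of a neuron by $y\ge0$ multiplies its contribution by $y^2$. By Carathéodory's theorem for cones, a bounded number of rescaled rows gives the same sums. Pad these with zero rows, at least one, up to $d_0$.

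Let $O_l$ be the partial isometry that maps the old columns of layer $l$ to the new ones. Use the weights $O_1W_0$, $\ O_{l+1}W_lO_l^\top$ and $W_LO_L^\top$. They produce the new $Z_l$ and $U_l$. A middle matrix may lose some norm, which we restore by placing a weight between two zero neurons. The residual norm is preserved because
$$|D_{l+1}H_l^\top-\lambda W_l|^2=\langle D_{l+1}^\top D_{l+1},G_l\rangle-2\lambda\langle D_{l+1},Z_{l+1}\rangle+\lambda^2|W_l|^2 .$$

(b) The bounded states of width $d_0$ with zero defect form a compact semialgebraic set. For each value $y$ of $F$ on this set, select semialgebraically a state with $F=y$ and minimal $|v|$. Call its parameters $\theta(y)$.

Outside a finite set $\mathcal V$, which includes the boundary of the range of $F$, this curve is $C^1$ and the signs of all pre-activations are locally constant. Its Puiseux expansions give $|\theta'(y)|\le C\operatorname{dist}(y,\mathcal V)^{-\vartheta}$ for some $\vartheta\in[\frac12,1)$. See Bochnak et al. (1998) for these facts.

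Along the curve, zero pre-activations have zero derivative. Hence $\langle U_l,H_l'\rangle=\langle D_l,Z_l'\rangle$, and so $1=dF/dy=-\langle v,\theta'(y)\rangle$. This proves the inequality with $\varepsilon=0$ for zero defect. Compactness extends it to small defects, and (a) extends it to all widths. ∎

Each window of Lemma B.2 yields a bounded state, as follows. Let $P_D$ and $P_H$ be the projections onto the column spaces of $\bar D_{l+1}$ and $H_l$. Replace the random part $R_l$ with $R_l-(I-P_D)R_l(I-P_H)$, which has rank at most $2N$. This changes neither $W_lH_l$ nor $W_l^\top\bar D_{l+1}$.

Together with the matrices $\bar D_l$, we obtain the *window state*. In epoch $j$ it has defect $O(h)$, residual $\bar v+O(q_1^j)$ and objective value $E+O(q_1^j)$. Since the gates are contractions, the actual weights also satisfy
$$|\bar D_2|\le|D_{L+1}|\prod_{l=2}^L\|W_l\|+O(h),\qquad \|\lambda W_l-\bar D_{l+1}H_l^\top\|\le|\bar v|+Cq_1^j. \tag{8}$$

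Let $A_j=\int|\bar v|^2$ over epoch $j$. Choose the tolerances so small that Lemma B.4(b) applies to the window states with $\varepsilon=q_1^j$. On $\mathcal G$ we get
$$|E_{t_{j+1}}-E_{t_j}+A_j|\le Cq_1^j,\qquad \max_{t_j\le t\le t_{j+1}}|\Delta_t-\Delta_{t_j}|\le\sqrt{A_j}+Cq_1^j, \tag{9}$$
$$\operatorname{dist}(E_{t_j},\mathcal V)^\vartheta\le C(A_j+q_1^j)^{1/2}. \tag{10}$$
For (10), use a window with $|\bar v|^2\le A_j$, and note that $E$ varies by at most $A_j+Cq_1^j$ within the epoch.

Given $F_\infty\in\mathcal V$, put $\tilde E_j=E_{t_j}-F_\infty+C'q_1^j$. We take $C'$ so large that $\tilde E_j-\tilde E_{j+1}\ge A_j+q_1^j$, and that $|E_t-F(\Delta_t)|\le C'q_1^j$ in epoch $j$.

Suppose that, for $j_1\le j\le j_2$, we have $\tilde E_j\ge0$ and $F_\infty$ is the point of $\mathcal V$ closest to $E_{t_j}$. Concavity and (10) give
$$\tilde E_j^{1-\vartheta}-\tilde E_{j+1}^{1-\vartheta}\ge(1-\vartheta)\frac{A_j+q_1^j}{\tilde E_j^\vartheta}\ge c(A_j+q_1^j)^{1/2}.$$
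Consequently,
$$\sum_{j_1\le j<j_2}\ \max_{t_j\le t\le t_{j+1}}|\Delta_t-\Delta_{t_j}|\le C\tilde E_{j_1}^{1-\vartheta}. \tag{11}$$

## C. Symmetric Stationary States

Let $\mathbf e\in\mathbb R^N$ equal $(2n)^{-1/2}$ on class 1, $-(2n)^{-1/2}$ on class 2, and zero elsewhere. It is a unit eigenvector of every matrix in $\mathcal A$.

**Lemma C.1.** *Consider a state with zero residual, zero defect and $F<F_*$. Suppose that all $G_l$ and $Z_l^\top Z_l$ lie in $\mathcal A$, and that*
$$|D_2|\le|D_{L+1}|\prod_{l=2}^L\|W_l\|. \tag{12}$$
*Then $H_1=H_1\Pi$, and $G_l=a_l(\Pi-\Pi_0)+b_l\Pi_0$ with $a_l>0$ for $1\le l\le L$. Put $\omega_l=|Z_{l+1}\mathbf e|^2/a_l$. Either $\theta$ is a deep collapse, or*
$$b_l>a_l\quad\text{and}\quad a_{l-1}\omega_l>a_l\qquad\text{for some }2\le l\le L. \tag{13}$$

*Proof.* Divide all $D_l$ and $U_l$ by $\lambda$. Then $W_l=D_{l+1}H_l^\top$, and hence
$$Z_{l+1}=D_{l+1}G_l,\qquad U_l=H_lD_{l+1}^\top D_{l+1},\qquad H_1=H_1D_2^\top D_2. \tag{14}$$
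All layers have the same squared norm $M$, because
$$|W_l|^2=\langle D_{l+1},Z_{l+1}\rangle=\langle U_l,H_l\rangle=\langle D_l,Z_l\rangle=|W_{l-1}|^2 .$$
Let $a_l$ and $b_l$ be the eigenvalues of $G_l$ on the ranges of $\Pi-\Pi_0$ and $\Pi_0$. The entries of $G_l$ between different classes equal $(b_l-a_l)/N$. So $b_l\ge a_l$ for $l\ge2$.

*Step 1: within-class collapse.* By (14), $Z_{L+1}=YG_L(G_L+K\lambda I)^{-1}$. Its singular values are $f=a_L/(a_L+K\lambda)$, with multiplicity $K-1$, and $b_L/(b_L+K\lambda)\ge f$. Since $(1-f)^2/4\le\ell<1/16$, we have $f>1/2$. That is, $a_L>K\lambda$.

It follows that $M=\langle D_{L+1},Z_{L+1}\rangle\ge\frac12|D_{L+1}|$. By (14), $D_2^\top D_2$ is the identity on the row space of $H_1$. Using (12) and $\frac12(L+1)\lambda M<F_*$, we get for $n\ge2$
$$\operatorname{rank}H_1\le|D_2|^2\le4M^{L+1}<N-K .$$
The matrix $G_1$ is scalar on the range of $I-\Pi$, which has dimension $N-K$. So it vanishes there, and $H_1=H_1\Pi$. If some $a_l$ were zero, all columns of $H_l$ would be equal, which would give $a_L=0$.

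Multiplying $Z_l,H_l,D_l,U_l$ by $Y^\top$ on the right preserves the hypotheses. We may therefore assume $n=1$ from now on. Whenever $b_l>0$, let $\omega_l'=|Z_{l+1}\mathbf 1|^2/(Kb_l)$. The matrix $D_{l+1}^\top D_{l+1}$ then has eigenvalues $\omega_l/a_l$ on $\mathbf 1^\perp$ and $\omega_l'/b_l$ on $\mathbf 1$, and
$$(K-1)\omega_l+\omega_l'=M. \tag{15}$$

*Step 2: signs.* Let $z,\delta,u\in\mathbb R^K$ be the rows of one neuron in layer $l$, where $2\le l\le L$. By (14),
$$z=a_{l-1}\delta+\beta\mathbf 1,\qquad \beta=\frac{b_{l-1}-a_{l-1}}K\sum_k\delta_k. \tag{16}$$
A negative entry $z_k$ has $\delta_k=0$, so it equals $\beta$. In that case $\beta<0$, and every entry of $\delta$ is nonnegative. This is impossible if $b_{l-1}\ge a_{l-1}$.

Hence $Z_l=H_l$ for $3\le l\le L$, and also for $l=2$ if $b_1\ge a_1$. For these $l$ we have $\omega_{l-1}=a_l/a_{l-1}$ and $\omega_{l-1}'=b_l/b_{l-1}$.

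*Step 3: overlapping classes imply (13).* Suppose that (13) fails but $b_l>a_l$ for some $l\ge2$. The largest such $l$ satisfies
$$b_l>a_l\qquad\text{and}\qquad\omega_l'<\omega_l. \tag{17}$$
For $l<L$ this follows from $b_{l+1}=a_{l+1}$. For $l=L$ it follows because $\omega_L$ and $\omega_L'$ are the values of $y/(y+K\lambda)^2$ at $a_L$ and $b_L$, and this function decreases for $y>K\lambda$.

If (17) holds and $l\ge3$, the failure of (13) gives $\omega_{l-1}\ge\omega_l$. By (15),
$$\omega_{l-1}'\le\omega_l'<\omega_l\le\omega_{l-1}. \tag{18}$$
Then $b_{l-1}/a_{l-1}=(b_l/a_l)(\omega_{l-1}/\omega_{l-1}')>1$. So (17) passes down to $l=2$.

Take a neuron of layer 2 with some $z_k>0$. By (14), (17) and the failure of (13),
$$\delta_k=u_k=\frac{\omega_2}{a_2}z_k-\frac1K\Big(\frac{\omega_2}{a_2}-\frac{\omega_2'}{b_2}\Big)\sum_i\sigma(z_i)<\frac{z_k}{a_1}.$$
Thus $\beta>0$ in (16), and this neuron has no negative entry. From $0<\sum_iz_i=b_1\sum_i\delta_i$ and $\beta>0$, we get $b_1>a_1$. Then $Z_2=H_2$, and (18) applies also to $l=2$, giving $\omega_1'<\omega_1$.

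On the other hand, $G_1$ is invertible, so $D_2^\top D_2=I$ by (14). This means $\omega_1'=b_1>a_1=\omega_1$, a contradiction.

*Step 4: no overlap implies deep collapse.* Now let $G_l=a_lI$ for all $l\ge2$, and define $s>0$ by $Ks^2=M$. Then $\omega_l=\omega_l'=\|W_l\|^2=s^2$ for $l\ge2$, and $a_l=a_2s^{2(l-2)}$.

The square of the right side of (12) is $s^{2(L-1)}Ks^2/a_L=Ks^4/a_2$. This equals $|U_2|^2$, since $U_2=(s^2/a_2)H_2$. The matrix $D_2$ agrees with $U_2$ on the support of $U_2$, so (12) forces $D_2=U_2$.

The last identity in (14) now gives $a_2=s^4$, and so $a_l=s^{2l}$. The relations $s^2=\omega_L=a_L/(a_L+K\lambda)^2$ and $a_L>K\lambda$ are exactly (2). Finally, $W_l=Z_{l+1}G_l^{-1}H_l^\top$ gives the weights in Definition 2.1. ∎

## D. Proof of Theorem 4.1

By (9), we can choose $j_0$ and $F_1<F_*$ such that, on $\mathcal G$, the bound $E_{t_j}\le F_0$ for some $j\ge j_0$ implies $E_{t_i}\le F_1$ for all $i\ge j$.

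Suppose that the probability in the theorem does not tend to zero. We can then choose widths $d\to\infty$ and realizations in the intersection of the bad event with $\mathcal G$. By a diagonal choice, any countable list of events whose probabilities tend to one holds eventually along these realizations. We impose the conclusions of Lemma B.1, the bound $\|\Xi_t\|\le c_1$ for each fixed $t$, and the laws of large numbers used in Step 1. We call such a sequence *typical*. We will show that infinitely many of its runs converge to a deep collapse, which is a contradiction.

**Step 1: the limit of a random neuron.** In layer $l$, choose a neuron uniformly at random. Let $z_t,\delta_t,u_t\in\mathbb R^N$ be $\sqrt d$ times its rows in $Z_{l,t},D_{l,t},U_{l,t}$. For $2\le l\le L$ and all $t,r$, record also $\sqrt d$ times its entries in
$$R_{l-1,t}H_{l-1,r}\mathbf e,\qquad R_{l,t}^\top D_{l+1,r}\mathbf e,\qquad \Xi_{l-1,t}H_{l-1,r}\mathbf e,\qquad \Xi_{l,t}^\top D_{l+1,r}\mathbf e .$$
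Denote the first two by $\zeta_{t,r}$ and $\zeta'_{t,r}$.

Pass to a subsequence along which these countably many variables converge jointly in law, and along which all outputs, $E_t$ and $A_j$ converge. By Lemma B.1(b), the second moments converge too. In Steps 2 and 3 we work with the limits, and $\|\cdot\|_2$ denotes the $L^2$ norm over the neuron.

Fix a step $T$. The variables built from $\Xi_t$ with $r<T\le t$ are centered and jointly Gaussian. They are independent of all variables whose time indices are below $T$, and different noise matrices give independent variables. Indeed, given the history before $T$, these entries are i.i.d. Gaussian over the neurons. The claim follows from the law of large numbers for the empirical characteristic functions at rational arguments.

For each fixed epoch $i$, both $\|R_t\|$ and the total variation of $R_t$ in operator norm are eventually at most $Cq^i$. This uses $e^{-\lambda}<q$ and $1/m_i\le q^i$.

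**Step 2: the limit in time.** The limits satisfy (9) and (10). Hence $\sum_jA_j<\infty$, and $E_{t_j}$ converges to some $F_\infty\in\mathcal V$ with $F_\infty\le F_1$. The sequence $\tilde E_j$ decreases to zero, so (11) applies from some epoch on. In every layer, the numbers
$$\epsilon_j=\max_{t_j\le t\le t_{j+1}}\|z_t-z_{t_j}\|_2$$
are therefore summable.

Inside an epoch, $\|z_{t+1}-z_t\|_2\le C/m_j$. Summing the absolute increments of $|z_t-z_{t_j}|^2$ gives
$$\mathbb E\max_{t_j\le t<t_{j+1}}|z_t-z_{t_j}|^2\le C(\epsilon_j+1/m_j).$$
Thus $z_t$ converges both in $L^2$ and almost surely.

Take a window state with $|\bar v|^2\le A_j$ in epoch $j$, where $j\to\infty$ slowly with $d$. Reduce its width by Lemma B.4(a), and pass to a limit point. By Lemma B.1(a) and (8), the limit satisfies the hypotheses of Lemma C.1. The Gram matrices of its features and pre-activations are the limits of those of the run.

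**Step 3: alternative (13) is impossible.** Suppose that (13) holds in layer $l$. The limit of $z_t$ is constant on each class. Since $b_l>a_l$, with positive probability it is positive on both class 1 and class 2. So there is an event $\mathcal T$ of positive probability on which $z_t$ is positive on these classes from a fixed step onward.

*A linear system for one neuron.* Let $\phi_t$ and $\psi_t$ be the limits of $H_{l-1,t}\mathbf e$ and $D_{l+1,t}\mathbf e$. We regard them as bounded deterministic vectors in the $L^2$ spaces of the adjacent layers, or in $\mathbb R^K$ for the output. By Step 2, $\phi_t\to\phi$ with $|\phi|^2=a_{l-1}$.

Apply the recursion $\Delta_{l,t+1}=(1-\eta_t\lambda)\Delta_{l,t}+\eta_tD_{l+1,t}H_{l,t}^\top$ to the vector $H_{l,t_j}\mathbf e$, and sum over part of an epoch. Since $\mathbf e$ is an eigenvector of $\mathcal A$, we obtain
$$\max_{t_j\le t\le t_{j+1}}\Big|\sum_{t_j\le r<t}\eta_r(\psi_r-\psi)\Big|\to0,\qquad \psi=\frac\lambda{a_l}\lim_tZ_{l+1,t}\mathbf e. \tag{19}$$
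Here $|\psi|^2=\lambda^2\omega_l/a_l$. So (13) gives $\nu:=|\phi||\psi|-\lambda>0$.

Define the random pair $S_t=(S_t',S_t'')$ by $S_0=0$ and
$$S_{t+1}=(1-\eta_t\lambda)S_t+\eta_t\big((\delta_t^\top\mathbf e)\,\phi_t,\ (\sigma(z_t)^\top\mathbf e)\,\psi_t\big).$$
It is bounded in $L^2$. Expanding $\Delta_t$ as a sum of past gradients and using Lemma B.1(a), we get
$$z_t^\top\mathbf e=\langle S_t',\phi_t\rangle+\zeta_{t,t},\qquad u_t^\top\mathbf e=\langle S_t'',\psi_t\rangle+\zeta'_{t,t}.$$
On $\mathcal T$, at late times, $\delta_t^\top\mathbf e=u_t^\top\mathbf e$ and $\sigma(z_t)^\top\mathbf e=z_t^\top\mathbf e$. Hence
$$S_{t+1}=\big(I+\eta_t(\Lambda_t-\lambda)\big)S_t+\eta_t(\zeta'_{t,t}\phi_t,\ \zeta_{t,t}\psi_t),\qquad \Lambda_tS=\big(\langle S'',\psi_t\rangle\phi_t,\ \langle S',\phi_t\rangle\psi_t\big).$$

Define $\Lambda$ in the same way from $\phi$ and $\psi$. By (19), summation by parts and Gronwall's inequality, the propagator between times $x\le x'$ of epoch $j$ equals $e^{(x'-x)(\Lambda-\lambda)}+o(1)$ in operator norm. The error is uniform in $x,x'$ and tends to zero as $j\to\infty$.

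The operator $\Lambda-\lambda$ is self-adjoint. It has the eigenvalue $\nu$, with unit eigenvector $w=(\phi/|\phi|,\psi/|\psi|)/\sqrt2$. The rest of its spectrum is at most $-\lambda$. On $\mathcal T$ we thus have
$$S_{t_{j+1}}=\big(e^{\Lambda-\lambda}+o(1)\big)S_{t_j}+f_j,\qquad \|f_j\|_2\le Cq^j, \tag{20}$$
where the $o(1)$ term is a deterministic operator.

*A constraint on bounded solutions.* Let $y_j=\|S_{t_j}\mathbf 1_{\mathcal T}\|_2$, which is a bounded sequence. Solve (20) forward on $w^\perp$, starting from a late epoch $j_1$, and backward from infinity along $w$. This gives
$$y_j\le Cq^j+\varepsilon\Big(\sum_{j_1\le i<j}e^{-\lambda(j-1-i)}y_i+\sum_{i\ge j}e^{-\nu(i-j+1)}y_i\Big),$$
where $\varepsilon$ is small if $j_1$ is large. The operator in parentheses is positive and bounded on $\ell^\infty$. It maps $(q^j)$ to at most a multiple of itself, because $e^{-\lambda}<q<1$. Iterating the inequality yields $y_j\le Cq^j$. The backward formula then gives
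$$\langle w,S_{t_j}\rangle+\sum_{i\ge j}e^{-\nu(i-j+1)}\langle w,f_i\rangle=o(q^j)\quad\text{in }L^2(\mathcal T). \tag{21}$$

*The kick violates the constraint.* For $t\ge t_j$, let $\hat\zeta_t=\zeta_{t,t_j-1}$, and let $\hat\zeta'_t$ be the average of $\zeta'_{t,r}$ over the steps $r$ of epoch $j-1$. In epoch $i\ge j$ we make three replacements in $f_i$, after replacing the propagators and $\phi_t$ by their limits.

- Replace $\zeta_{t,t}$ by $\hat\zeta_t$. This uses the convergence of $\phi_t$ and $\|R_t\|\le Cq^i$.
- Replace the factor $\psi_t$ by $\psi$.
- Replace $\zeta'_{t,t}$ by $\hat\zeta'_t$.

The last two use summation by parts, (19), and the bound $Cq^i$ on the variation of $R_t$. The total $L^2$ error is $o(1)q^i$, uniformly in $i\ge j$ as $j\to\infty$.

Let $x_t=\sum_{r<t}\eta_r$. Up to $o(q^j)$, the left side of (21) equals
$$\chi_j=\langle w,S_{t_j}\rangle+\frac1{\sqrt2}\sum_{t\ge t_j}\eta_te^{-\nu(x_t-j)}\big(|\psi|\hat\zeta_t+|\phi|\hat\zeta_t'\big).$$
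Write $R_t$ as a multiple of $R_{t_j-1}$ plus later noise. By Step 1, $\chi_j$ is a variable determined before step $t_j$, plus an independent Gaussian.

The kick to $W_{l-1}$ at step $t_j$ enters all the $\hat\zeta_t$ with positive coefficients. So the Gaussian has standard deviation at least $c\tau q^j$. Hence $\mathbb P(|\chi_j|\le\varepsilon q^j)\le C\varepsilon$ for every $\varepsilon>0$. Together with (21), this gives $\mathbb P(\mathcal T)=0$, a contradiction.

The limit state is therefore a deep collapse, and $F_\infty=F_{\rm NC}$. By Lemma B.1(a) and within-class collapse, it has $H_2^\top Z_2\in\operatorname{span}\{\Pi,\Pi_0\}$.

**Step 4: the finite network is trapped.** Choose $j_1$ large, and then $d$ large in the subsequence. Then $|E_{t_{j_1}}-F_{\rm NC}|$ is as small as we wish. The network with parameters $\Delta_{t_{j_1}}$ satisfies the hypotheses of Theorem 3.1 with $\varepsilon_*/2$. Since $|\Delta_t|$ is bounded, these hypotheses hold on a ball around $\Delta_{t_{j_1}}$ whose radius $r_0$ depends on neither $d$ nor $j_1$.

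As long as $\Delta_t$ stays in this ball, Theorem 3.1 gives $E_t\ge F_{\rm NC}-C'q_1^j$. Also, $E_{t_j}$ stays close to $F_{\rm NC}$ by (9). So (11) bounds the displacement during complete epochs. By (5), the displacement during a last incomplete epoch is at most $(E_{t_j}-E_t+Cq_1^j)^{1/2}+Cq_1^j$.

The sum of these displacements is less than $r_0/2$ for large $j_1$, and so is the length of one step. Hence $\Delta_t$ never leaves the ball, and it converges by (11). Since $R_t\to0$, the iterates $\theta_t$ have the same limit.

By (10), the objective value at this limit lies in $\mathcal V$, so it equals $F_{\rm NC}$. By Theorem 3.1 the limit is a deep collapse. This contradicts the choice of the realizations. ∎

## E. Proof of Theorem 4.2

**The case $n=1$.** Let $J_k(\theta)=W_L\Gamma_LW_{L-1}\cdots\Gamma_2W_1$, where $\Gamma_l$ is the diagonal matrix of gates of sample $k$ in layer $l$. Column $k$ of $D_1$ is $J_k^\top$ times column $k$ of $D_{L+1}$.

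First take $\alpha=1$. At initialization, condition on the forward pass of sample $k$. Each of $W_1,\dots,W_{L-1}$ is then an independent Gaussian matrix up to a bounded rank-one term. Asymptotically half of the gates in each layer are open. Therefore
$$d^{-1}|\Gamma_LW_{L-1}\cdots\Gamma_2W_1|^2\to2^{1-L}.$$
Since $W_L$ is independent of this product, $J_kJ_k^\top\to2^{1-L}I_K$ in probability. For the same reason the initial output tends to zero, so $E_0\to\frac12$.

The transposed partial products of $J_k$ that start with $W_L$ are regular in the sense of Lemma B.1. Apply (4) to them, layer by layer. We obtain $\varepsilon_0=\varepsilon_0(K,L)$ such that, with probability tending to one,
$$\|\theta-\theta_0\|\le\varepsilon_0\alpha\quad\Longrightarrow\quad\|J_k(\theta)-J_k(\theta_0)\|\le\tfrac14\,2^{(1-L)/2}\alpha^L .$$
The dependence on $\alpha$ follows from homogeneity. The law of a single feature does not depend on $\gamma$, and so neither does $\varepsilon_0$. Every average of such Jacobians has smallest singular value at least $c\alpha^L$, where $c=c(K,L)$.

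For small $\lambda$, (5), (7) and Lemma B.3 give $A_0\le2$. Hence $|\Delta|\le2$ and $\|\theta-\theta_0\|\le3$ throughout the first epoch. Take $\alpha\ge3/\varepsilon_0$, and choose a window with $|\bar v|^2\le2$. There $|\bar D_1|\le|\bar p|\le2$, so $c\alpha^L|D_{L+1}|\le2+O(h)\le3$.

At this time $E\le C(K,L)\alpha^{-2L}+2\lambda$. Choose $\alpha_0$ large and then $\lambda_0$ small. By Lemma B.3, $E_t\le1/32$ at all later times. Since $F_*=1/16$, Theorem 4.1 completes this case.

**General $n$.** Take a schedule that is sufficiently fine for both $n$ and $1$. Couple the runs for all values of $\gamma$ by using the same Gaussian variables. The run with $\gamma=0$ is exactly the corresponding run for $n=1$, with $H_1$ replaced by $H_1Y$.

Use (4) and Lemma B.1 for this run, and argue by induction on the steps. For each finite number of steps and each accuracy, every run with small enough $\gamma$ follows it to that accuracy, with probability tending to one.

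Suppose that the theorem fails along a sequence $\gamma_i\to0$. We can choose widths $d_i\to\infty$ and realizations with three properties:

- the run with $\gamma_i$ satisfies $\mathcal G$ and does not converge to a deep collapse;
- the runs with $\gamma=0$ form a typical sequence, with $E_t\le1/32$ after the first epoch;
- at each fixed step, the difference between the two runs tends to zero.

Apply Steps 1–3 of Appendix D to the runs with $\gamma=0$, viewed as runs with $n=1$. Step 4 uses only the event $\mathcal G$ and the position at one fixed epoch. So it applies to the runs with $\gamma_i$, for large $i$ in a subsequence. These runs converge to a deep collapse, a contradiction. ∎

## F. Proof of Theorem 5.1

Work on $\mathcal G\cap\{E_{t_j}\le F_0\}$. By (9), $\sum_iA_i\le C$. Given $\varepsilon'>0$, discard the epochs with $i<j$ or $A_i+q_1^i>\varepsilon'$. Their number is bounded independently of $J$ and $d$.

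In a remaining epoch $i\le J$, take a window state with $|\bar v|^2\le A_i$. By Lemma B.1(a), Lemma B.4(a), (8) and compactness, its Gram matrices are close to those of a bounded state of width $d_0$ that satisfies the hypotheses of Lemma C.1 with $F\le F_1$. The distance tends to zero as $d\to\infty$ and then $\varepsilon'\to0$. By (9), the same holds for the Gram matrices of $H_l$ and $[H_L,W_L^\top]$ at every iterate of the epoch.

These stationary states form a compact set. On it, $H_l=H_l\Pi$, the $a_l$ are bounded below, and $P_KW_L=\overline H_L^\top/(a_L+K\lambda)$. This gives the bound on $NC_1(H_1)$ and the alignment. Together with Lemma B.1(a), it also gives the ETF property.

It remains to compare consecutive layers. Put $\varrho_l=|H_l(I-\Pi)|$. By (8) and (9), $\|\lambda W_l-\bar D_{l+1}H_l^\top\|\le C\sqrt{\varepsilon'}$ throughout the epoch. By Lemma B.1(a),
$$G_l(I-\Pi)=(I-\Pi)G_l(I-\Pi)+o(1).$$
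The ReLU does not increase pairwise distances, and hence does not increase within-class variance. Therefore
$$\varrho_{l+1}\le|W_lH_l(I-\Pi)|\le C\big(\varrho_l+\sqrt{\varepsilon'}\big)\varrho_l+o(1).$$
The factor $\varrho_l+\sqrt{\varepsilon'}$ is as small as we wish, and the between-class variances are bounded above and below. This proves the depthwise inequality. No step of this proof requires $\tau>0$. ∎
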